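# How Many Gaussians Does a Convex Body Need? Component Counts for Mixture-Based Entropy Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian mixtures are a standard tool for estimating differential entropy, both on their own and as the base distribution of `REMEDI`. In experiments on the uniform ball and hypercube, extra components bring almost no improvement. We ask how many would be needed with unlimited data and exact optimization. For every log-concave distribution on $\mathbb R^d$ and $\log M\le d^{3/2}$, we show that $M$ Gaussians achieve relative entropy $O(dM^{-2/d})$. This extends the entropic slicing theorem, which is the case $M=1$. A random convex body shows that the rate is optimal up to a factor $\log d$, so fixed accuracy takes $d^{(1/2+o(1))d}$ components in the worst case. For the ball the count is $d^{d/4}e^{O(d)}$, and for the hypercube it is $((4e/\pi+o(1))\log d)^{d/2}$. On both benchmarks, one Gaussian with a ReLU correction of polynomial size suffices.

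## 1. Introduction

The cross-entropy of a fitted density is an upper bound on the entropy of the data. KNIFE (Pichler et al., 2022) minimizes this bound over mixtures of $M$ Gaussians with free weights, means and covariances. `REMEDI` (Nilsson et al., 2024) multiplies the fitted mixture by a learned factor $e^T$.

Nilsson et al. motivate this correction with an experiment. On the uniform ball in dimension 20, increasing $M$ does not improve KNIFE, and on the hypercube it barely does. They discuss this as a problem of sample efficiency. It leaves open a more basic question: *how much can $M$ Gaussians achieve on a convex body when the distribution is known exactly?*

We answer this question as follows.

- We prove the rate $dM^{-2/d}$ for all log-concave targets, with a universal constant and no smoothness or conditioning assumption.
- We construct convex bodies on which the rate is attained up to a factor $\log d$.
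- For the ball, we find the error up to $o(1)$ whenever $M^{2/d}=o(\sqrt d)$. The whole gain over one Gaussian is $(2/d)\log M+o(1)$.
- For the hypercube, we find a sharp threshold in $M^{2/d}$, including its constant.
- We deduce a superexponential separation in model size between KNIFE and `REMEDI` on these benchmarks.

## 2. Related works

Li & Barron (2000) obtain relative entropy $O(1/M)$ for targets that are continuous mixtures, with a constant depending on the target and on likelihood ratios between components. Nguyen (2026) studies which targets can be approximated in relative entropy at all. Ma et al. (2024) find sharp rates for one-dimensional location mixtures, and Erb et al. (2019) treat signed sums of anisotropic Gaussians in $L_2(\mathbb R^2)$. For uniform distributions on triangulated domains, Darijani et al. (2026) use one Gaussian per simplex. Their bound is about $0.42d$, however fine the triangulation. We know of no earlier result determining the growth in $d$ of the number of unrestricted components for the ball, the hypercube or the log-concave class.

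For $M=1$, an $O(d)$ bound for log-concave targets is equivalent to Bourgain's slicing conjecture (Bobkov & Madiman, 2011), proved by Klartag & Lehec (2025). Our upper bound uses the stochastic localization of Eldan (2013) and a third-moment bound of Letwin (2026). Up to its constant, the latter also follows from the Kannan–Lovász–Simonovits theorem (Bizeul et al., 2026).

Eldan (2020) and El Alaoui & Montanari (2022) use localization to split a measure into pieces of small covariance at low entropy cost. Eldan et al. (2020) approximate measures of small log-Sobolev deficit by Gaussian mixtures in transport distance. We need pieces that are nearly Gaussian in relative entropy, and we need to count them.

Several other ingredients are borrowed. Obtaining approximate integration by parts from near-equality in a variance inequality follows Courtade & Fathi (2020). Sampling components at random is the soft covering method (Han & Verdú, 1993). Intersections of many random half-spaces were used as extremal convex sets by Nazarov (2003). Fourier bounds on densities of Gaussian quadratic forms appear in Götze et al. (2019).

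## 3. Method

### 3.1 Preliminary concepts

We write $H$ for differential entropy and $R$ for relative entropy, and we identify distributions with their densities. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. The letters $c,C$ denote positive universal constants. Define

$$\Delta_M(P)=\inf\{R(P\|Q): Q\text{ is a mixture of at most }M\text{ nondegenerate Gaussians}\}.$$

Since $-\mathbb E^P\log q=H(P)+R(P\|Q)$, this is the smallest bias of the population KNIFE objective. For one component, moment matching is optimal:

$$D(P):=\Delta_1(P)=\tfrac12\log\det(2\pi e\operatorname{Cov}P)-H(P).$$

We use the Donsker–Varadhan inequality

$$R(P\|Q)\ge \mathbb E^Pf-\log\mathbb E^Qe^f,\tag{1}$$

where $f$ may equal $-\infty$ outside the support of $P$.

### 3.2 Mixtures and decompositions

Let $q=\int g_u\,\pi(\mathrm du)$ be a Gaussian mixture. Give $(U,X)$ the law $p(x)g_u(x)q(x)^{-1}\pi(\mathrm du)\,\mathrm dx$, and let $w$ be the density of $U$ with respect to $\pi$. Then $X\sim P$, and its conditional density is $p_u=pg_u/(q\,w(u))$. This gives the identity behind the EM algorithm:

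$$R(P\|Q)=\mathbb E R(p_U\|g_U)+R(w\pi\|\pi)\ \ge\ \mathbb E D(p_U).\tag{2}$$

If there are at most $M$ components, then also

$$\mathbb EH(p_U)\ge H(P)-\log M.\tag{3}$$

A good mixture therefore splits $P$ into nearly Gaussian pieces with little loss of entropy. Lemma A.3 provides a converse.

### 3.3 Algorithm

The following construction proves our upper bound. We make no claim about its computational efficiency.

1. Set $t=(2/d)\log M-24$. If $t\le0$, return the moment-matched Gaussian $g_0$ of $P$.
2. Run $M-1$ independent copies of the localization process (6) to time $t$. Let $\bar p$ be the average of the resulting densities.
3. Replace each density by its moment-matched Gaussian, and let $\bar g$ be their average.
4. Return $(\bar g+\delta g_0)/(1+\delta)$, where $\delta=\int(p-\bar p)_+$.

By time $t$ the process has lost $dt/2$ nats of entropy on average, and we show that its expected non-Gaussianity $D$ is at most $12de^{-t}$. Balancing these gives the rate.

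### 3.4 Theoretical results

**Theorem 3.1.** *For all $d\ge2$ and all integers $1\le M\le\exp(d^{3/2})$,*

$$\frac{c\,d\,M^{-2/d}}{\log d}\ \le\ \sup_P\Delta_M(P)\ \le\ C\,d\,M^{-2/d},$$

*where the supremum is over log-concave densities on $\mathbb R^d$. The lower bound holds already for uniform distributions on convex bodies.*

For fixed $\varepsilon>0$ and large $d$, the number of components guaranteeing bias at most $\varepsilon$ thus lies between $(cd/(\varepsilon\log d))^{d/2}$ and $(Cd/\varepsilon)^{d/2}$. Appendices A and B contain the proof.

## 4. Application to the synthetic benchmarks

In the asymptotic statements below, $d\to\infty$ and $M$ may depend on $d$.

### 4.1 Uniform ball

Let $B$ be the unit ball, with volume $|B|$. For $d\ge3$, put

$$\gamma_d=\frac{4\sqrt\pi\,\Gamma(d/4)}{\Gamma(d/4-1/2)},\qquad b_d=\log\frac{d\,\gamma_d\,|B|^{2/d}}{4\pi e}-1+\frac2d.$$

By Stirling's formula, $b_d=\frac12\log(\pi d)-1+o(1)$.

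**Theorem 4.1.** *Let $P$ be uniform on $B$. For all $d\ge3$ and $M\ge1$,*

$$(1-2/d)\,\Delta_M(P)\ge b_d-(2/d)\log M.\tag{4}$$

*If $M^{2/d}/\sqrt d\to0$, then*

$$\Delta_M(P)=\tfrac12\log(\pi d)-1-\tfrac2d\log M+o(1).\tag{5}$$

*If $M^{2/d}/\sqrt d\to\infty$, then $\Delta_M(P)\to0$.*

In particular, $e^{o(d)}$ Gaussians improve on a single Gaussian by only $o(1)$ nats.

The bound (4) is informative in moderate dimensions. For $d=20$, one Gaussian has bias $1.13$, and every mixture of 256 has bias above $0.36$. Part of the error observed by Nilsson et al. therefore cannot be removed by more data. For $d=100$, one Gaussian has bias $1.89$, and every mixture of a million has bias above $1.57$.

### 4.2 Uniform hypercube

**Theorem 4.2.** *Let $P$ be uniform on $[0,1]^d$, and fix $\alpha>0$. If $M^{2/d}\sim\alpha\,(4e/\pi)\log d$, then*

$$\Delta_M(P)=d^{\,1-\alpha+o(1)}.$$

The bias thus passes from polynomially large to polynomially small at $\alpha=1$. With one component the hypercube is far harder than the ball, with bias of order $d$ against $\log d$. At fixed accuracy the order is reversed:

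| Target | Least $M^{2/d}$ for a fixed bias $\varepsilon$ |
|---|---|
| Hypercube | $(4e/\pi+o(1))\log d$ |
| Ball | of order $\sqrt d$ |
| Worst convex body | between orders $d/\log d$ and $d$ |

### 4.3 Comparison with `REMEDI`

**Proposition 4.3.** *Let $P$ be either benchmark, $Q=N(0,I)$ and $0<\varepsilon\le1$. There is a ReLU network $T$ with at most two hidden layers and $O(d^2/\sqrt\varepsilon)$ units such that*

$$0\le\big(-\mathbb E^P\log q-\mathbb E^PT+\log\mathbb E^Qe^T\big)-H(P)\le\varepsilon.$$

The expression in parentheses is the population `REMEDI` loss. A correction of polynomial size therefore does the work of superexponentially many components. Appendices C–E prove the results of this section.

## 5. Conclusion / Future work

Gaussian mixtures need superexponentially many components on very simple convex bodies, even with unlimited data. We have determined the leading term of $\log M$ for the ball, the hypercube and the log-concave class.

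The factor $\log d$ in Theorem 3.1 remains open, as does the range $\log M>d^{3/2}$. Our results concern population objectives. They do not describe overfitting or the cost of training the correction.

## Appendix A. The upper bound for log-concave targets

### A.1 Known facts

A random vector $Y$ is *isotropic* if it has mean zero and identity covariance. For such a vector, write $\kappa_{ijk}=\mathbb E[Y_iY_jY_k]$ and $\|\kappa\|^2=\sum_{ijk}\kappa_{ijk}^2$. We use four results.

**(F1)** If $Y$ is isotropic and log-concave, then $\operatorname{Var}\langle SY,Y\rangle\le8\|S\|_{\rm HS}^2$ for every symmetric $S$ (Letwin, 2026, Theorem 1.2). Taking $S=(\kappa_{ijk})_{ij}$ and applying Cauchy–Schwarz gives $\sum_{ij}\kappa_{ijk}^2\le8$ for each $k$.

**(F2)** If the density of $Y$ is $e^{-\langle Ay,y\rangle/2}$ times a log-concave function, with $A\succ0$, then $\operatorname{Var}f(Y)\le\mathbb E\langle A^{-1}\nabla f,\nabla f\rangle$ (Brascamp & Lieb, 1976).

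**(F3)** If $X$ has a log-concave density $p$, then $\operatorname{Var}\log p(X)\le d$ and $0\le H(p)+\log\|p\|_\infty\le d$ (Fradelizi et al., 2016; Bobkov & Madiman, 2011).

**(F4)** In a fixed dimension, the isotropic log-concave laws form a weakly compact set on which $H$ is continuous. Indeed, weak convergence of such laws implies almost-everywhere convergence of the densities under a common exponential envelope (Cule & Samworth, 2010).

### A.2 Decay of non-Gaussianity

**Lemma A.1.** *Let $Y\sim\nu$ be isotropic and satisfy the hypothesis of (F2). Put $b=\operatorname{tr}(I-A)$. Then $A\preceq I$ and $\|\kappa\|^2\le48b$. Moreover, for fixed $d$, $D(\nu)\to0$ uniformly over such $\nu$ as $b\to0$.*

*Proof.* Rotate so that $A=\operatorname{diag}(a_1,\dots,a_d)$. By (F2), the bilinear form

$$\mathcal E(f,g)=\mathbb E\langle A^{-1}\nabla f,\nabla g\rangle-\operatorname{Cov}(f,g)$$

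is positive semidefinite. Since $\mathcal E(y_k,y_k)=1/a_k-1$, we have $a_k\le1$.

Let $F=\{k:a_k\ge1/2\}$. For $k\in F$, set

$$f(y)=\sum_{i,j\in F}\kappa_{ijk}y_iy_j,\qquad s_k=\sum_{i,j\in F}\kappa_{ijk}^2.$$

Isotropy gives $\mathcal E(y_k,f)=-s_k$ and $\mathcal E(f,f)\le2\mathbb E|\nabla f|^2=8s_k$. Also $\mathcal E(y_k,y_k)\le2(1-a_k)$. Cauchy–Schwarz for $\mathcal E$ yields $s_k\le16(1-a_k)$.

By (F1) and symmetry, the entries with an index outside $F$ contribute at most $24|F^c|\le48\sum_{k\notin F}(1-a_k)$. This proves the bound on $\|\kappa\|^2$.

Now take a sequence with $b\to0$. For $f\in C_c^\infty$, Cauchy–Schwarz gives $\mathcal E(y_k,f)\to0$. Every weak limit therefore satisfies $\mathbb E\,\partial_kf(Y)=\mathbb E[Y_kf(Y)]$ for all $k$ and $f$, which characterizes $N(0,I)$. The last claim follows from (F4). ∎

Let $p$ be log-concave and $W$ a standard Brownian motion in $\mathbb R^d$. Eldan's process is

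$$p_t(x)\propto p(x)e^{\langle c_t,x\rangle-\langle A_tx,x\rangle/2},\qquad \mathrm dc_t=\Sigma_t^{-1/2}\mathrm dW_t+\Sigma_t^{-1}m_t\,\mathrm dt,\qquad \mathrm dA_t=\Sigma_t^{-1}\mathrm dt.\tag{6}$$

Here $c_0=0$, $A_0=0$, and $m_t,\Sigma_t$ are the mean and covariance of $p_t$. Put $y=\Sigma_t^{-1/2}(x-m_t)$, and let $\kappa$ be the third-moment tensor of $y$ under $p_t$. Itô's formula gives

$$\mathrm dp_t=p_t\langle y,\mathrm dW_t\rangle,\qquad \mathrm dm_t=\Sigma_t^{1/2}\mathrm dW_t,\qquad \mathrm d\Sigma_t=\Sigma_t^{1/2}\Big(\sum_k\kappa_{\cdot\cdot k}\,\mathrm dW_t^k\Big)\Sigma_t^{1/2}-\Sigma_t\,\mathrm dt.$$

By (F1), $\log\det\Sigma_t$ and $\log\operatorname{tr}\Sigma_t$ have bounded drift and diffusion coefficients. Thus $\Sigma_t^{\pm1}$ stays bounded on finite intervals, and the process does not explode. Each $p_t(x)$ is a nonnegative local martingale and $\int p_t=1$, so $\mathbb Ep_t=p$ almost everywhere.

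**Proposition A.2.** *For $t\ge0$, we have $\mathbb ED(p_t)\le12de^{-t}$. For $s,t>0$,*

$$\Pr\big(H(p)-H(p_t)>dt/2+s\big)\le e^{-s^2/(2dt)}.$$

*Proof.* Let $v_t=-\int y\,p_t\log p_t$. Itô's formula gives

$$\mathrm dH(p_t)=\langle v_t,\mathrm dW_t\rangle-\tfrac d2\,\mathrm dt.$$

By Bessel's inequality and (F3), $|v_t|^2\le d$. The tail bound follows from the exponential martingale inequality. Next,

$$\mathrm d\log\det\Sigma_t=\sum_k\operatorname{tr}(\kappa_{\cdot\cdot k})\,\mathrm dW_t^k-\big(d+\tfrac12\|\kappa\|^2\big)\mathrm dt.$$

Hence $D(p_t)$ has drift $-\|\kappa\|^2/4$ and a bounded diffusion coefficient.

Consider $\beta_t=d-\operatorname{tr}(A_t\Sigma_t)$. Its drift is $-d+\operatorname{tr}(A_t\Sigma_t)=-\beta_t$. For $t>0$, apply Lemma A.1 to the law of $y$, with $A=\Sigma_t^{1/2}A_t\Sigma_t^{1/2}$. It shows that $0\le\beta_t\le d$ and $\|\kappa\|^2\le48\beta_t$. Consequently $\mathbb E\beta_t=de^{-t}$, and for $u>t$,

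$$\mathbb ED(p_t)-\mathbb ED(p_u)\le12\int_t^ude^{-s}\,\mathrm ds\le12de^{-t}.$$

As $u\to\infty$, $\beta_u\to0$ in probability. Since $D$ is affine invariant, Lemma A.1 gives $D(p_u)\to0$ in probability. By (F4) it is bounded, so $\mathbb ED(p_u)\to0$. ∎

### A.3 Sampling the components

**Lemma A.3.** *Let $X\sim P$ be log-concave, with conditional densities $p_U$ given a random variable $U$. For $M\ge2$ and $\ell\in\mathbb R$, set*

$$\imath=\log\frac{p_U(X)}{p(X)},\qquad \theta=\Pr(\imath>\ell)+\sqrt{\frac{e^\ell}{M-1}}.$$

*Then*

$$\Delta_M(P)\le\frac{\mathbb ED(p_U)}{1-e^{-d}}+Cd\sqrt\theta.$$

*Proof.* Draw $M-1$ independent copies of $U$, and define $\bar p,\bar g,g_0,\delta$ as in Section 3.3. Joint convexity gives $\mathbb ER(\bar p\|\bar g)\le\mathbb ED(p_U)$.

To bound $\delta$, truncate each density to $p_u\mathbf 1\{p_u\le e^\ell p\}$. This removes expected mass $\Pr(\imath>\ell)$. At each $x$, the average of the truncated densities has variance at most $e^\ell p(x)^2/(M-1)$. Integrating its standard deviation gives $\mathbb E\delta\le\theta$.

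The function $k(a,b)=a\log(a/b)-a+b$ is nonnegative, convex and homogeneous of degree one, hence subadditive. The inequality $k(a,e^{-d}b)\ge0$ says that $(1-e^{-d})b\le k(a,b)+da$. For $0\le a'\le a$, convexity then gives

$$k(a',b)\le\frac{a'}a\,k(a,b)+\Big(1-\frac{a'}a\Big)b\le\frac{k(a,b)+d(a-a')}{1-e^{-d}}.\tag{7}$$

The bound between the outer terms also holds for $a=0$.

Let $q=(\bar g+\delta g_0)/(1+\delta)$ and $h=(p-\bar p)_+$. Since $\log(1+\delta)\le\delta$,

$$R(p\|q)\le\int k(p,\bar g+\delta g_0)\le\int k(\min(p,\bar p),\bar g)+\int k(h,\delta g_0).$$

By (7), the first integral on the right is at most $(R(\bar p\|\bar g)+d\delta)/(1-e^{-d})$. Since $h\le p$ and $\int h=\delta$, the second is at most

$$\delta\log(1/\delta)+\int h\log(p/g_0)\le\sqrt\delta\,\big(1+\|\log(p/g_0)\|_{L^2(P)}\big).$$

Under $P$, $\log(p/g_0)$ has mean $D(P)\le12d$ by Proposition A.2. Its variance is at most $Cd$ by (F1) and (F3). The last norm is therefore at most $Cd$. Take expectations and use $\mathbb E\delta\le\mathbb E\sqrt\delta\le\sqrt\theta$. ∎

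### A.4 The result

*Proof of the upper bound in Theorem 3.1.* Set $t=(2/d)\log M-24$. If $t\le0$, the bound $\Delta_M\le D(P)\le12d$ suffices.

Otherwise $0<t\le2\sqrt d$. Take $U=(c_t,A_t)$ and draw $X$ from $p_t$. Then

$$\imath=[\log p_t(X)+H(p_t)]+[H(p)-H(p_t)]+[-\log p(X)-H(p)].$$

The first bracket is at most $d$ by (F3). By Proposition A.2, the second exceeds $dt/2+4d$ with probability at most $e^{-8d/t}\le e^{-4\sqrt d}$.

For the third, integrate $\sqrt{p(x)p(x_0)}\le p((x+x_0)/2)$ over $x$ and take the supremum over $x_0$. This gives $\mathbb E\sqrt{\|p\|_\infty/p(X)}\le2^d$. By (F3) and Markov's inequality, the third bracket exceeds $4d$ with probability at most $e^{-d}$.

With $\ell=dt/2+9d=\log M-3d$, we get $\theta\le Ce^{-4\sqrt d}\le Ce^{-2t}$. Proposition A.2 and Lemma A.3 give $\Delta_M(P)\le Cde^{-t}$, as required. ∎

## Appendix B. A hard convex body

We remove random half-spaces from the ball. Every wide Gaussian then loses a definite fraction of its mass near the boundary, while $M$ narrow Gaussians cover too little volume to matter.

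We may assume that $d$ exceeds a universal constant. The finitely many remaining pairs $(d,M)$ are covered by the hypercube, for which (12) with large $a$ gives $\Delta_M>0$.

### B.1 Random cuts

Set

$$r=e^{-20}M^{-1/d},\qquad a^2=\frac{64\log d}{r^2},\qquad \varepsilon=\frac d{a^2},\qquad n=\lceil\varepsilon/2\rceil.$$

Thus $\varepsilon$ is a constant multiple of $dM^{-2/d}/\log d$, and $e^{-3\sqrt d}\le\varepsilon\le d$. The shell $S=\{e^{-1/a^2}\le|x|\le1\}$ has volume $(1-e^{-\varepsilon})|B|$.

For $u\sim N(0,I)$, let $C_u=\{x:\langle u,x\rangle>a\}$, and put $\omega=\bar\Phi(a)$. Then:

1. $\Pr(x\in C_u)\le\omega$ for $x\in B$.
2. $\Pr(x\in C_u)\ge\omega/3$ for $x\in S$, since $\bar\Phi(ae^{1/a^2})/\bar\Phi(a)\to1/e$ as $a\to\infty$.
3. $\Pr(x,y\in C_u)\le\omega e^{-a^2r^2/8}=\omega d^{-8}$ for $x,y\in B$ with $|x-y|\ge r$.

For the third claim, the midpoint of $x$ and $y$ must lie in $C_u$. Its squared norm is at most $1-r^2/4$, and $e^{z^2/2}\bar\Phi(z)$ is decreasing.

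A *batch* is the union of $N=\lceil1/\omega\rceil$ independent sets $C_u$. Let $K$ be $B$ with $n$ independent batches removed. It is a convex body.

**Lemma B.1.** *Let $\nu$ be a probability measure on $S$ giving mass at most $d^{-8}$ to every ball of radius $r$. A batch has $\nu$-measure at least $1/5$, except with probability $e^{-d^8/3200}$.*

*Proof.* Let $Z=\nu(\bigcup_iC_{u_i})$. Claim 2 gives $\mathbb EZ\ge1-e^{-1/3}>1/4$. Claims 1 and 3 give

$$\mathbb E\,\nu(C_u)^2=\iint\Pr(x,y\in C_u)\,\nu(\mathrm dx)\nu(\mathrm dy)\le2\omega d^{-8}.$$

The $i$th Doob martingale difference of $Z$ is $h_i-\mathbb E[h_i\mid u_{<i}]$, where

$$h_i=\mathbb E\Big[\nu\Big(C_{u_i}\setminus\bigcup_{j\ne i}C_{u_j}\Big)\,\Big|\,u_{\le i}\Big]\in[0,\nu(C_{u_i})].$$

Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and $N\omega\le2$, we obtain $\mathbb Ee^{-\lambda(Z-\mathbb EZ)}\le e^{2\lambda^2d^{-8}}$ for $\lambda\ge0$. Apply Chernoff's bound at deviation $1/20$. ∎

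Call a Gaussian $G$ *wide* if its density satisfies $\|g\|_\infty\le e^{-5d}/|rB|$, and *narrow* otherwise.

**Lemma B.2.** *With probability at least $1-e^{-cd^8}$, every wide Gaussian satisfies*

$$G(K\cap S)\le(4/5)^nG(S)+3e^{-4d}.\tag{8}$$

*Proof.* Fix a wide $G$ and remove the batches in turn. While the surviving part of $S$ has $G$-mass at least $e^{-4d}$, the normalized restriction of $G$ to it gives each $r$-ball mass at most $e^{-d}\le d^{-8}$. By Lemma B.1,

$$G(K\cap S)\le(4/5)^nG(S)+e^{-4d}$$

except with probability $ne^{-d^8/3200}$.

We now make this uniform in $G$. If the norm of the mean or the largest covariance eigenvalue exceeds $e^{8d}$, projection onto the corresponding direction gives $G(B)\le e^{-4d}$. In that case (8) is automatic.

For the remaining wide Gaussians, $\det\Sigma\ge(2\pi)^{-d}|rB|^2\ge e^{-Cd^{3/2}}$. All eigenvalues therefore lie in $[e^{-Cd^2},e^{8d}]$. By the Gaussian relative entropy formula and Pinsker's inequality, two such Gaussians are within $e^{-4d}$ in total variation if their parameters agree entrywise to within $e^{-C'd^2}$, for a large enough universal $C'$. There are at most $2d^2$ parameters, so the family contains an $e^{-4d}$-net of size $e^{Cd^4}$. A union bound over this net proves (8). ∎

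### B.2 The result

*Proof of the lower bound in Theorem 3.1.* A point of $B$ survives one batch with probability at least $(1-\omega)^N\ge e^{-2}$. Hence

$$\mathbb E\frac{|K\cap S|}{|B|}\ge e^{-2-\varepsilon}(1-e^{-\varepsilon})=:2v.$$

The ratio is at most one, so it is at least $v$ with probability at least $v\ge e^{-2d}$. We can therefore fix $K$ satisfying both $|K\cap S|\ge v|B|$ and (8). Its uniform distribution $P$ has

$$P(S)\ge\frac v{v+e^{-\varepsilon}}\ge c\min(1,\varepsilon).$$

Let $Q$ be any mixture of at most $M$ Gaussians. For each narrow component, let $E_G=\{g\ge e^{-10d}\|g\|_\infty\}$. Then

$$|E_G|\le e^{15d}|rB|,\qquad G(E_G^c)=\Pr(\chi_d^2>20d)\le e^{-4d}.$$

The union of these ellipsoids has volume at most $e^{-5d}|B|\le|K\cap S|/2$. Let $S'$ be $K\cap S$ with this union removed, so that $P(S')\ge P(S)/2$.

Define $f=n\log(5/4)$ on $S'$, $f=0$ on $K\setminus S'$, and $f=-\infty$ outside $K$. For a wide component, (8) gives

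$$\mathbb E^Ge^f\le(5/4)^nG(K\cap S)+G(S^c)\le1+3e^{-3d}.$$

For a narrow component, $\mathbb E^Ge^f\le1+(5/4)^nG(E_G^c)\le1+e^{-3d}$. By (1),

$$R(P\|Q)\ge cn\min(1,\varepsilon)-3e^{-3d}\ge c'\varepsilon.\qquad∎$$

## Appendix C. The ball: proof of Theorem 4.1

### C.1 Lower bound

Let $Y\sim N(m,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_i$ with geometric mean $\lambda$. The formula for the noncentral chi-square characteristic function and the convexity of $z\mapsto\log(1+e^z)$ give

$$|\mathbb Ee^{it|Y|^2}|\le\prod_i(1+4\lambda_i^2t^2)^{-1/4}\le(1+4\lambda^2t^2)^{-d/4}.$$

By Fourier inversion, the density of $|Y|^2$ is at most $1/(\gamma_d\lambda)$.

Apply this to the moment-matched Gaussian of a density $\nu$ on $B$. Data processing under $x\mapsto|x|^2$ gives

$$D(\nu)\ge-H_\nu(|X|^2)+\log\gamma_d+\log\lambda,\qquad \log\lambda=\tfrac2d\big(H(\nu)+D(\nu)\big)-\log(2\pi e).$$

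Now average over $\nu=p_U$. Conditioning reduces entropy, and under $P$ the variable $|X|^2$ is $\operatorname{Beta}(d/2,1)$, with entropy $1-2/d-\log(d/2)$. Together with (2) and (3), this proves (4), and hence the lower bound in (5).

### C.2 A continuous mixture

One Gaussian gives

$$D(P)=\tfrac d2\log\frac{2\pi e}{d+2}-\log|B|=\tfrac12\log(\pi d)-1+o(1).$$

This proves (5) when $\log M\le d^{3/4}$. Otherwise set

$$\rho=M^{-1/d}\exp(d^{-1/4})\le1,\qquad s=\rho^2\sqrt{d/2}.$$

Let $Y$ have independent coordinates, with $Y_1\sim N(\sqrt{1-\rho^2},d^{-4})$ and $Y_i\sim N(0,\rho^2/(d-1))$ for $i\ge2$. Independently, let $O$ be a uniform rotation and $\xi$ a standard exponential variable.

The law $Q$ of $e^{-\xi/d}OY$ is a Gaussian mixture indexed by $u=(\xi,O)$. Conditionally on $Y$, this vector is uniform on $|Y|B$. With $Z=d\log|Y|$, it follows that for $x\in B$,

$$\frac{q(x)}{p(x)}=\mathbb E\big[e^{-Z}\mathbf 1\{Z\ge d\log|x|\}\big]\ge\mathbb E\big[e^{-Z}\mathbf 1\{Z\ge0\}\big]=:\frac1\Lambda.\tag{9}$$

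Also,

$$\tfrac d2(e^{2Z/d}-1)=s\sqrt{\frac d{d-1}}\;\frac{\chi^2_{d-1}-(d-1)}{\sqrt{2(d-1)}}+\tfrac d2(Y_1^2-1+\rho^2).\tag{10}$$

The two terms on the right are independent, and the second tends to zero in probability.

*Suppose that $M^{2/d}/\sqrt d\to0$.* Then $s\to\infty$. The standardized chi-square densities converge uniformly to $\varphi$. By (10), $s$ times the density of $Z$ therefore converges pointwise to $1/\sqrt{2\pi}$. At each fixed value $z=-d\log|x|\ge0$, Fatou's lemma in (9) gives

$$\liminf\, s\,q/p\ge e^z/\sqrt{2\pi}.$$

In particular $\Lambda\le3s$ eventually, so $\log(sq/p)\ge-\log3$ on $B$. Under $P$, $z$ is standard exponential in every dimension. A second application of Fatou's lemma gives

$$R(P\|Q)\le\log(s\sqrt{2\pi})-1+o(1),$$

which is the right-hand side of (5).

*Suppose that $M^{2/d}/\sqrt d\to\infty$.* Then $s\to0$, and $Z\to0$ in probability by (10). Fix $\eta>0$ and replace $Y$ by $e^{\eta/d}Y$. Now $\Lambda\to e^\eta$, so (9) gives $R(P\|Q)\le\eta+o(1)$.

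### C.3 The result

It remains to show that $\Delta_M(P)\le R(P\|Q)+o(1)$ in both cases. Use the coupling of Section 3.2. By (9), its law is at most $\Lambda\,g_u(x)\,\pi(\mathrm du)\,\mathrm dx$, where $\Lambda=O(\sqrt d)$. Moreover,

$$\imath\le\log g_U(X)+\log|B|+\log\Lambda-\log w(U).$$

Under $g_u(x)\pi(\mathrm du)\mathrm dx$, we have $\log g_U(X)=-H(Y)+\xi+(d-\chi_d^2)/2$. Each of the last two terms exceeds $d^{2/3}$ with probability at most $e^{-d^{1/3}}$. Under the coupling, $\Pr(w(U)<e^{-z})\le e^{-z}$ for every $z$. Finally, $|B|\le(2\pi e/d)^{d/2}$ implies

$$\log|B|-H(Y)\le d\log(1/\rho)+2\log d=\log M-d^{3/4}+2\log d.$$

Take $\ell=\log M-d^{3/4}+2\log d+\log\Lambda+3d^{2/3}$. Then $\Pr(\imath>\ell)\le3\Lambda e^{-d^{1/3}}$, so $d\sqrt\theta\to0$. Lemma A.3 and (2) give the claim. In the second case, let $\eta\downarrow0$. ∎

## Appendix D. The hypercube: proof of Theorem 4.2

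Write $\operatorname{dist}(x)=\min(x,1-x)$. Under the uniform law on $(0,1)$, $\mathbb E[-\log\operatorname{dist}(X)]=\log(2e)$. For $a\ge1$, set

$$L(a)=\tfrac12\log(2ea^2/\pi),\qquad \lambda=\bar\Phi(a+\sqrt a)/a.$$

### D.1 Lower bound

**Lemma D.1.** *Every density $\nu$ on $(0,1)$ with finite entropy satisfies*

$$D(\nu)\ge\lambda\Big[\log a+H(\nu)-\tfrac12\log(2\pi e)-\mathbb E^\nu\log\operatorname{dist}(X)-4a\varphi(\sqrt a)\Big].\tag{11}$$

*Proof.* Let $G=N(m,s^2)$ match the moments of $\nu$. Take $f=\lambda\log(as/\operatorname{dist})$ on $(0,1)$ and $f=-\infty$ elsewhere. Treating the two endpoints separately gives

$$\mathbb E^Ge^f-1\le J(m/s)+J((1-m)/s),\qquad J(z)=\int_0^a\big((a/t)^\lambda-1\big)\varphi(t-z)\,\mathrm dt-\bar\Phi(z).$$

We have $\int_0^a((a/t)^\lambda-1)\,\mathrm dt=a\lambda/(1-\lambda)\le2a\lambda$ and $\varphi\le1/2$. If $z\le a+\sqrt a$, this gives $J(z)\le a\lambda-\bar\Phi(z)\le0$. Otherwise $J(z)\le2a\lambda\varphi(\sqrt a)$. Now apply (1) and use $\log s\ge H(\nu)-\frac12\log(2\pi e)$. ∎

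Given a mixture with at most $M$ components, use the coupling of Section 3.2. Let $\nu_i$ be the law of $X_i$ given $(U,X_1,\dots,X_{i-1})$. Conditional laws of a Gaussian are Gaussian, whatever its covariance. The chain rule, (2) and (3) therefore give

$$R(P\|Q)\ge\sum_i\mathbb ED(\nu_i),\qquad \sum_i\mathbb EH(\nu_i)\ge-\log M.$$

Summing (11), we obtain

$$\Delta_M(P)\ge\lambda d\Big[L(a)-\frac{\log M}d-4a\varphi(\sqrt a)\Big].\tag{12}$$

Take $a^2=2\alpha'\log d$ with $\alpha'>\alpha$. The bracket tends to $\frac12\log(\alpha'/\alpha)>0$, and $\lambda=d^{-\alpha'+o(1)}$. Letting $\alpha'\downarrow\alpha$ proves the lower bound.

### D.2 Upper bound

Let $X$ be uniform on $(0,1)$, and observe $m_t=X+W_t/t$ for an independent Brownian motion $W$. Given the observations up to time $t$, the law of $X$ is $N(m_t,1/t)$ conditioned on $(0,1)$.

Stop at the first time $\tau\ge1$ with $\sqrt\tau\operatorname{dist}(m_\tau)=a$. This time is finite, because the left side is continuous, starts below $a$ and tends to infinity. By optional stopping, the same posterior formula holds at $\tau$. Put $U=(m,s)=(m_\tau,\tau^{-1/2})$.

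Given $U$, the variable $Z=(X-m)/s$ is standard normal conditioned on an interval containing $(-a,a)$. Hence

$$D(p_U)\le\gamma:=-\log(1-2\bar\Phi(a)).$$

Since $\operatorname{dist}(X)\le s(a+|Z|)$, we also have

$$\log p_U(X)\le\gamma+\log a-\tfrac12\log(2\pi)+\Big[-\log\operatorname{dist}(X)+\frac{|Z|}a-\frac{Z^2}2\Big].$$

As $a\to\infty$, the right side has mean $L(a)+o(1)$. The bracket has a sub-exponential norm bounded uniformly in $a$.

Apply this construction independently to the $d$ coordinates, with $a^2=2\alpha'\log d$ and $0<\alpha'<\alpha$. Then $d^{-1}\log M-L(a)$ tends to a positive constant. Choose $\ell$ midway between $dL(a)$ and $\log M$. By Bernstein's inequality, $\theta$ in Lemma A.3 is exponentially small in $d$. Therefore

$$\Delta_M(P)\le2d\gamma+Cd\sqrt\theta=d^{\,1-\alpha'+o(1)}.$$

Letting $\alpha'\uparrow\alpha$ completes the proof. ∎

## Appendix E. The correction: proof of Proposition 4.3

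For a body $K$ and $F=T-|x|^2/2$, the excess loss equals

$$\log\Big(|K|^{-1}\int e^F\Big)-\mathbb E^PF,$$

and it is nonnegative by (1).

Put $\eta=\varepsilon/(2d)$. Let $\psi$ be the piecewise linear interpolant of $z^2$ on $[-2,2]$ with mesh at most $2\sqrt{\eta/d}$, extended by the constant $4$. The function $\Psi(x)=\sum_i\psi(x_i)$ uses $O(d^2/\sqrt\varepsilon)$ ReLU units. It satisfies $0\le\Psi-|x|^2\le\eta$ on $[-2,2]^d$, and $\Psi\ge4$ elsewhere.

Take $T=\Psi/2-\beta h$, where $h=(\Psi-1-\eta)_+$ for the ball and $h=\sum_i[(x_i-1)_++(-x_i)_+]$ for the hypercube. In both cases $F\ge0$ on $K$. The set $\{h=0\}$ lies in $[-2,2]^d$ and has volume at most $(1+\eta)^{d/2}|K|$.

By dominated convergence, the limit of the excess loss as $\beta\to\infty$ is at most $(d+1)\eta/2\le\varepsilon/2$. A sufficiently large $\beta$ proves the claim. ∎
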